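Claude

*Autonomous unpublished manuscript*

UDC 517.977.8

# On the failure of the alternative for linear pursuit games on an infinite interval

**Abstract.** We consider Pontryagin's pursuit game on the half-line, with linear time-invariant dynamics, controls in unit cubes, and a linear subspace as the target. We construct such a game, with rational matrices and a rational initial state, in which neither player has a winning nonanticipative strategy. We also show that no algorithm finds the winner from rational data, even among the games that have exactly one. Both facts follow from a realization theorem: on a cube of initial states, the sets won by the pursuer, by the evader and by neither can form any partition definable in $(\mathbb R,+,\cdot,<,\mathbb Z)$. The dimension of the game depends on the partition, and the cube lies in a proper affine subspace of the state space.

*Keywords:* linear differential game, pursuit and evasion on an infinite interval, theorem on the alternative, nonanticipative strategy, undecidability.

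**Introduction.**

Two questions are asked about every pursuit problem: whether one of the players can be sure of success, and how to tell which one. The classical setting for the second question is the linear game of L. S. Pontryagin, in which the pursuer tries to bring a solution of $\dot z=Az+Bu+Cv$ to a linear subspace at some finite time. Many sufficient conditions for pursuit and for evasion are known here; see L. S. Pontryagin [1], L. S. Pontryagin and E. F. Mishchenko [2], and A. A. Chikrii [3]. On a bounded time interval, the first question is answered by the theorem on the alternative of N. N. Krasovskii and A. I. Subbotin [4]; see also A. G. Chentsov [5].

Less is known on an infinite interval. P. Cardaliaguet [6] proved an alternative in nonanticipative strategies for open targets. A. Azamov [7] obtained one for a formalization in which the pursuer learns the evader's control in advance. For a closed target and players who do not see the future, the obstacle is that evasion on every bounded interval need not give evasion forever [4, p. 261]. D. V. Khlopin [8] studied this gap for games in which the evader chooses a bundle of trajectories. He called an infinite value *exact* when evasion forever is possible, and related exactness in a compact extension of the game to insensitivity to enlargements of the target.

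The present article starts from [8] and asks what the outcome of a game with infinite value can be. Already for linear games with rational coefficients, Theorem 3 below gives negative answers to both opening questions. It may happen that the pursuer cannot guarantee capture and the evader cannot guarantee evasion. When there is a winner, finding him is at least as hard as deciding the truth of a sentence of second-order arithmetic. Our examples have large dimension and special initial states; we make no claim about typical initial states.

The closest earlier example without a winner known to us is due to Bollobás, Leader and Walters [9]. It concerns two lions and a man in a metric space built by transfinite induction. Their "race to a point", in which each player wants to act just before the other, is akin to the opening phase of our game. Undecidability is known for pursuit problems whose input includes computable control functions [10], for discrete-time linear systems with nonconvex control sets [11], and for discrete-time Minkowski games [12]. For continuous-time linear reachability with one player, [13] gives decidable cases and hardness relative to the continuous Skolem problem. We know of no earlier result of either kind for Pontryagin's game.

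We first study an auxiliary game, decided by one linear inequality at a fixed time and by polynomial inequalities for the limit of the trajectory. We turn it into a linear pursuit game: a quasiperiodic motion searches for the limit point, and additional controls of the pursuer convert inequalities into exact capture. We then encode a logical formula in the auxiliary game. The players name real numbers by the times at which they switch their controls on, and a classical extremal property of moments prevents them from revising these numbers later. A theorem of Hieronymi [14] supplies the integers.

**Definitions and notation.**

We work in ZFC. The symbol $|\cdot|$ denotes the maximum norm and the induced matrix norm. Vector inequalities and the positive part $(\cdot)^+$ are coordinatewise, and $\mathbf 1=(1,\dots,1)$.

A *control* is a measurable function from $[0,\infty)$ to a unit cube. Equalities between controls hold almost everywhere. A *strategy* is a nonanticipative map $\alpha$ from the opponent's controls to one's own [15]: if $v=\tilde v$ on $[0,t]$, then $\alpha(v)=\alpha(\tilde v)$ on $[0,t]$. No regularity of $\alpha$ is required.

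The set
$$\Theta=\{n-2^{-i}\mid n=1,2,\dots,\ i=0,1,\dots\}$$
is closed, well ordered, and contains all nonnegative integers. Let $t^\sharp$ be the successor of $t$ in $\Theta$. A map $\alpha$ between sets of controls is *step-by-step* if, for each $t\in\Theta$, the equality $v=\tilde v$ on $[0,t]$ implies $\alpha(v)=\alpha(\tilde v)$ on $[0,t^\sharp]$. Such a map is nonanticipative.

**Lemma 1.** *Let $\alpha,\beta$ be strategies of the two players, at least one of them step-by-step. Then exactly one pair of controls satisfies $u=\alpha(v)$, $v=\beta(u)$.*

We call this pair the *play* of $\alpha$ against $\beta$.

*Proof.* Let $\alpha$ be step-by-step. We show by induction on $t\in\Theta$ that pairs satisfying both equations on $[0,t]$ exist and all coincide there. Given such a pair $(u,v)$, put $u_1=\alpha(v)$ and $v_1=\beta(u_1)$. This pair agrees with $(u,v)$ on $[0,t]$, so $\alpha(v_1)=u_1$ on $[0,t^\sharp]$. Any solution on $[0,t^\sharp]$ must coincide there first with $u_1$ and then with $v_1$. At limit points of $\Theta$, and at infinity, we glue the earlier solutions. The equations persist by nonanticipation. $\square$

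A subset of $\mathbb R^d$ is *definable* if it is given by a first-order formula without parameters in $(\mathbb R,+,\cdot,<,\mathbb Z)$. Allowing real parameters yields exactly the projective sets [16, 37.6].

**The game problem.**

A *linear game* is given by matrices $A,B,C,H$:
$$\dot z=Az+Bu+Cv,\qquad u\in[0,1]^k,\quad v\in[0,1]^l,\qquad M=\{z\mid Hz=0\}.\tag{1}$$
It is *rational* if these matrices are rational. The pursuer chooses $u$ and the evader chooses $v$. For a given initial state $z_0$, the pursuer wins the pair $(u,v)$ if $z(t)\in M$ for some $t\ge0$. Otherwise the evader wins. A strategy is *winning* if it wins against every control of the opponent.

We say that the *alternative holds* at $z_0$ if at least one player has a winning strategy. This is a weak requirement, since each player in turn is allowed to react instantly to the other.

**An auxiliary game with a condition at infinity.**

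Let $\Lambda$ be a block-diagonal $\nu\times\nu$ matrix whose first block is $(1)$ and whose blocks are all among
$$(1),\qquad(2),\qquad\Lambda_m=\begin{pmatrix}1&-m\\1&1\end{pmatrix},\quad m=1,2.$$
Put $\lambda_j=\Lambda_{jj}\in\{1,2\}$. With $\omega=\sqrt m$ we have
$$e^{\Lambda_mt}=e^t\begin{pmatrix}\cos\omega t&-\omega\sin\omega t\\ \omega^{-1}\sin\omega t&\cos\omega t\end{pmatrix}.$$
Hence $e^{\Lambda t}=\operatorname{diag}(e^{\lambda_jt})\,O(t)$, where $|O(t)|\le2$ and $|O(t)^{-1}|\le2$ for all real $t$.

Fix rational matrices $B_0,C_0$. For $\xi_0\in[0,1]^\nu$ and controls $u,v$, put
$$\xi(t)=\xi_0+\int_0^te^{-\Lambda r}\big(B_0u(r)+C_0v(r)\big)\,dr,\qquad 0\le t\le\infty.$$
Let the positive integer $b$ bound $|B_0u+C_0v|$, and put $R=1+2b$. For finite $t$ and $t\le t_1\le\infty$,
$$|\xi(t_1)|\le R,\qquad|\xi(t_1)-\xi(t)|\le2be^{-t},\qquad\big|e^{\Lambda t}(\xi(\infty)-\xi(t))\big|\le2b.\tag{2}$$

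Denote the first coordinate of $\xi(t)$ by $s(t)$. Fix an even integer $T\ge2$ and a nonempty finite family of polynomials $F_i$ with rational coefficients. In the *auxiliary game*, the pursuer wins the pair $(u,v)$ if
$$s(T)\le0\qquad\text{or}\qquad F_i(\xi(\infty))>0\ \text{ for all }i.\tag{3}$$

**Linear realization of the auxiliary game.**

**Theorem 1.** *From the data of an auxiliary game one can compute a rational linear game and a rational vector $\bar z$, where the evader's control is $v$ and the pursuer's control is a pair $(u,w)$. For each $\xi_0\in[0,1]^\nu$, the following holds at the initial state $z_0=(\xi_0,\bar z)$.*

*(a) For any controls, $z(t)\in M$ implies that either $t=T$ and $s(T)\le0$, or $F_i(\xi(\infty))\ge e^{-2t}$ for all $i$.*

*(b) There is a step-by-step map $\gamma\colon(u,v)\mapsto w$, whose values vanish on $[0,1]$, such that the controls $(u,\gamma(u,v))$ and $v$ lead to capture whenever $(u,v)$ satisfies (3).*

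*Proof.* **Step 1: a system of inequalities.** Take distinct primes $\rho_1,\dots,\rho_\nu$ and put
$$\theta(t)=R\big(\cos(\sqrt{\rho_1}\,t),\dots,\cos(\sqrt{\rho_\nu}\,t)\big).$$
The numbers $\pi,\sqrt{\rho_1},\dots,\sqrt{\rho_\nu}$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, every point of $[-R,R]^\nu$ is the limit of $\theta(n)$ along some sequence of even integers $n\to\infty$.

Let the integer $L\ge1$ be a Lipschitz constant of all $F_i$ on this cube. Let $h(t)$ be the vector with components
$$h^\pm_{ij}(t)=\frac{e^{\lambda_jt}F_i(\theta(t))}{2L}+K(2T+1-2t)\pm\Big(e^{\Lambda t}\big(\xi(t)-\theta(t)\big)\Big)_j,$$
$$h_*(t)=(t-T)^2(t-T-1),\qquad h_{**}(t)=e^t\big(t-T-s(t)\big).$$
Here $K\ge2b+1$ is an integer so large that all $h^\pm_{ij}(T)$ are nonnegative for all controls and all $\xi_0$. The vector $h$ has three properties.

(H1) *The inequality $h(T)\ge0$ is equivalent to $s(T)\le0$.* This is immediate from the choice of $K$.

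(H2) *If $h(t)\ge0$ and $t\ne T$, then $F_i(\xi(\infty))\ge e^{-2t}$ for all $i$.*

Indeed, $h_*(t)\ge0$ forces $t\ge T+1$, so $K(2T+1-2t)\le-2b-1$. The inequalities $h_{ij}^\pm(t)\ge0$ and (2) give
$$\Big|\Big(e^{\Lambda t}\big(\xi(\infty)-\theta(t)\big)\Big)_j\Big|\le\frac{e^{\lambda_jt}F_i(\theta(t))}{2L}-1.$$
Dividing by $e^{\lambda_jt}$ and using $|O(t)^{-1}|\le2$, we obtain
$$|\xi(\infty)-\theta(t)|\le F_i(\theta(t))/L-2e^{-2t}.$$
The Lipschitz condition now yields $F_i(\xi(\infty))\ge2Le^{-2t}$.

(H3) *Suppose that all $F_i(\xi(\infty))$ are positive for the pair $(u,v)$, and let $\bar q$ be any constant vector. Then there are arbitrarily large even $n$ such that $h(n)\ge\bar q$ for every pair of controls coinciding with $(u,v)$ on $[0,n/2]$.*

To see this, take even $n\to\infty$ with $\theta(n)\to\xi(\infty)$. By (2), the trajectory $\tilde\xi$ of any such pair satisfies $|\tilde\xi(n)-\xi(\infty)|\le4be^{-n/2}$. Therefore, uniformly over these pairs,
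$$e^{-\lambda_jn}h_{ij}^\pm(n)\to F_i(\xi(\infty))/(2L)>0.$$
The components $h_*(n)$ and $h_{**}(n)$ also tend uniformly to $+\infty$.

**Step 2: the linear game.** Consider the functions $t\mapsto c_1^\top e^{Dt}c_2$ with rational $c_1,c_2,D$. They form an algebra over $\mathbb Q$: sums correspond to direct sums of matrices, and products to $D\otimes I+I\otimes D'$. This algebra contains $1$, $t$, $e^t$, the entries of $e^{\Lambda t}$ and the coordinates of $\theta$.

The vector $\chi(t)=e^{\Lambda t}\xi(t)$ satisfies $\dot\chi=\Lambda\chi+B_0u+C_0v$. Each component of $h$ is a rational linear form in $\chi$ plus a function from the algebra. Adjoining uncontrolled coordinates $\zeta$ and writing $\eta=(\chi,\zeta)$, we thus have
$$h(t)=H_0\eta(t),\qquad\dot\eta=A_0\eta+B_1u+C_1v,\qquad\eta(0)=(\xi_0,\zeta_0),$$
with rational $A_0,B_1,C_1,H_0,\zeta_0$.

Choose positive integers $\kappa,b_1,K_1$ such that, for all admissible $\xi_0,u,v$,
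$$\kappa\ge|A_0|,\qquad b_1\ge|H_0|\,|\eta(0)|,\qquad b_1\ge|H_0|\,|B_1u+C_1v|,\qquad K_1\ge6b_1\kappa e^{\kappa T}.$$
Adjoin two vectors $p,q$ of the same dimension as $h$, driven by the pursuer's additional control $w=(w^1,w^2)$:
$$\dot q=K_1w^1,\qquad\dot p=2\kappa p+K_1w^2,\qquad p(0)=q(0)=0.$$
Put $z=(\eta,p,q)$ and
$$Hz=H_0\eta-p-q.\tag{4}$$
Since $p,q\ge0$, capture at time $t$ implies $h(t)\ge0$. So (a) follows from (H1) and (H2).

**Step 3: exact capture.** For an even $n\ge2$ and a vector $\bar q\ge0$, define on $[0,n]$
$$\mu(t)=\Big(H_0e^{A_0(n-t)}\eta(t)-\bar q-2b_1\big(e^{\kappa(n-t)}-1\big)\mathbf 1\Big)^+.$$
The term $H_0e^{A_0(n-t)}\eta(t)$ has norm at most $b_1e^{\kappa n}$ at $t=0$. Its derivative has norm at most $b_1e^{\kappa(n-t)}$. Consequently $\mu$ is Lipschitz, and
$$\mu(0)=0,\qquad\mu(n)=(h(n)-\bar q)^+,\qquad0\le\dot\mu(t)\le3b_1\kappa e^{\kappa(n-t)}\mathbf 1.$$
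Put $f_{n,\bar q}(r)=2\dot\mu(2r-n)$ on $[n/2,n]$, and $f_{n,\bar q}=0$ elsewhere. Then
$$0\le f_{n,\bar q}(r)\le6b_1\kappa e^{2\kappa(n-r)}\mathbf 1,\qquad\int_0^nf_{n,\bar q}(r)\,dr=(h(n)-\bar q)^+.\tag{5}$$
For $t\in\Theta$ with $t<n$ we have $2t^\sharp-n\le t$. Thus, for fixed $n$ and $\bar q$, the restriction of $f_{n,\bar q}$ to $[0,t^\sharp]$ is determined by $(u,v)$ on $[0,t]$.

We now define $\gamma$. Put $w^1=f_{T,0}/K_1$. Then $q(t)=\bar q:=h(T)^+$ for all $t\ge T$. Call an even $n\ge2T$ *suitable* if $h(n)\ge\bar q$ for every pair of controls coinciding with $(u,v)$ on $[0,n/2]$. If no $n$ is suitable, put $w^2=0$. Otherwise take the least suitable $n$ and put
$$w^2(r)=e^{-2\kappa(n-r)}f_{n,\bar q}(r)/K_1.$$

By (5), both controls take values in the unit cube, and both vanish on $[0,1]$. The vector $\bar q$ and the suitability of $n$ are known at the integer time $n/2$, before which $w^2$ is zero. Hence $\gamma$ is step-by-step.

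If $s(T)\le0$, then (H1) gives $q(T)=h(T)$. Also $p(T)=0$, so $z(T)\in M$. If all $F_i(\xi(\infty))$ are positive, a suitable $n$ exists by (H3). For the least one, (5) gives $p(n)=h(n)-\bar q$, so $z(n)\in M$.

All constants above come from explicit upper bounds, so the construction is effective. $\square$

**A normal form for definable sets.**

Consider three multiplicative groups:
$$D_0=(0,\infty),\qquad D_m=\{e^{\pi n/\sqrt m}\mid n\in\mathbb Z\},\quad m=1,2.$$
We use the following result of Hieronymi [14, Theorem 1.3]: *if $\alpha,\beta>1$ and $\log_\alpha\beta$ is irrational, then $\mathbb Z$ is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,\alpha^{\mathbb Z},\beta^{\mathbb Z})$.* It applies to $D_1$ and $D_2$, and its proof gives an explicit formula $\varphi(x,c)$ with parameters $c$.

The parameters can be removed. A number $x$ is an integer exactly when $\varphi(x,c)$ holds for some $c$ such that $\varphi(\cdot,c)$ defines an additive group with least positive element $1$. We fix this definition of $\mathbb Z$.

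Put $I=I_P=I_E=(1/2,1)$. For $j=1,2,\dots$, fix effectively a nonempty open interval $I_j\subset(e^{-j-1},e^{-j})$ with rational endpoints. For every index $j$, including $P$ and $E$, write $I_j=(\underline x_j,\overline x_j)$.

**Lemma 2.** *From a formula defining a set $S\subset\mathbb R^d\times I^2$ one can compute integers $1\le N<N'$, quantifiers $Q_1,\dots,Q_N$, indices $m_j\in\{0,1,2\}$ for $N<j\le N'$, and a rational polynomial $G(a,x_P,x_E,x_1,\dots,x_{N'})$ with the following properties.*

*Call $(x_j)_{j>N}$ a certificate for the tuple $(a,x_P,x_E,x_1,\dots,x_N)$ if $x_j\in D_{m_j}$ for all $j>N$ and $G=0$. Let $Z$ be the set of tuples having a certificate, and let $J=\{P,E,1,\dots,N\}$. Then:*

*(i) every tuple in $Z$ satisfies $x_j\in I_j$ for all $j\in J$;*

*(ii) for $x_P,x_E\in I$, the inclusion $(a,x_P,x_E)\in S$ is equivalent to*
$$Q_1x_1\in I_1\ \dots\ Q_Nx_N\in I_N\quad(a,x_P,x_E,x_1,\dots,x_N)\in Z;\tag{6}$$

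*(iii) every tuple in $Z$ has certificates all of whose entries are arbitrarily small.*

*Proof.* Call a condition *certifiable* if it is equivalent to the solvability of one rational polynomial equation in additional variables, each ranging over one of $D_0,D_1,D_2$. Using disjoint sets of additional variables, products and sums of squares show that this class is closed under disjunction and conjunction. It is closed under existential quantification over each $D_m$. It is also closed under existential quantification over $\mathbb R$, since every real is a difference of two positive numbers.

For a rational polynomial $f$, the conditions $f=0$, $f>0$ and $f\in D_m$ are certifiable. So is $f\notin D_m$ for $m=1,2$. Indeed, $e^{\pi/\sqrt m}<24<e^{2\pi/\sqrt m}$, and hence
$$f\notin D_m\iff f\le0\ \text{ or }\ \exists x,x'\in D_m\ \ (x<f<x'<24x).$$
Thus every quantifier-free condition in $(\mathbb R,+,\cdot,<,D_1,D_2)$ is certifiable.

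Using the fixed definition of $\mathbb Z$, write $S$ in this structure in prenex form $Q_1t_1\dots Q_Nt_N\,\Phi$, with $N\ge1$ and $\Phi$ quantifier-free. The equation
$$t_j(x_j-\underline x_j)(\overline x_j-x_j)=2x_j-\underline x_j-\overline x_j$$
defines a bijection between $x_j\in I_j$ and $t_j\in\mathbb R$. Let $Z$ be given by the conditions $x_j\in I_j$, $j\in J$, together with the existence of $t_1,\dots,t_N$ satisfying these equations and $\Phi$. This is a certifiable condition, and (i) and (ii) hold.

Finally, replace each certificate variable by a quotient of two variables from the same group, and clear denominators. This does not change $Z$. Each $D_m$ contains arbitrarily small numbers, so multiplying numerator and denominator by such a number gives (iii). $\square$

**The game of switching times.**

Fix a definable set $S$ and its normal form. We construct an auxiliary game, taking an even $T\ge N+3$.

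To each $j\in J\cup\{N+1,\dots,N'\}$ we assign a scalar control $c_j$, called *channel $j$*. The pursuer owns the channels in
$$J_P=\{P\}\cup\{j\in\{1,\dots,N\}\mid Q_j=\forall\}.$$
The evader owns the set $J_E$ of all remaining channels, and one further scalar control $c_*$.

The coordinates of $\xi(t)$ are $s(t)=\int_0^te^{-r}c_*(r)\,dr$, a constant vector $a\in[0,1]^d$, and, for each channel,
$$x_j(t)=\int_0^te^{-r}c_j(r)\,dr,\qquad y_j(t)=\int_0^t2e^{-2r}c_j(r)\,dr.$$
For each $j>N$ with $m=m_j\ne0$, we also include the pair
$$\int_0^te^{-\Lambda_mr}\Lambda_m\binom10c_j(r)\,dr,$$
whose second coordinate is denoted by $\sigma_j(t)$. This system has the required form. Below, $s,x_j,y_j,\sigma_j$ without a time argument denote values at $t=\infty$.

The *switch of value* $x\in[0,1]$ is the control equal to $0$ before the time $\tau=-\ln x\in[0,\infty]$ and to $1$ afterwards. If $c_j$ is this switch and $x>0$, then
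$$x_j=x,\qquad y_j=x^2,\qquad\sigma_j=-x\sin(\sqrt m\,\tau)/\sqrt m.$$
In particular, $\sigma_j=0$ exactly when $x\in D_m$.

For an arbitrary control,
$$\delta_j:=y_j-x_j^2=2\iint_{0<r<r'}c_j(r)\big(1-c_j(r')\big)e^{-r-r'}\,dr\,dr'\ \ge\ 0.\tag{7}$$
For $t\le\infty$, the part of this integral with $r'<t$ vanishes exactly when $c_j$ coincides with a switch on $[0,t)$. Indeed, if that part vanishes and $c_j$ is not zero on $[0,r]$, then $c_j=1$ on $[r,t)$.

Define the polynomial
$$g=G^2+\sum_{j\in J_E}\delta_j+\sum_{j>N,\ m_j\ne0}\sigma_j^2+\Big(s-\prod_{j>N}x_j\Big)^2.$$
Each of its terms is nonnegative at $\xi(\infty)$. Let $L_0\ge1$ be an integer that bounds $|g|$ and is a Lipschitz constant of $g$ on $[-R,R]^\nu$. Take an integer $K_0\ge L_0e^T$. The polynomials $F_i$ in (3) are
$$s,\qquad sg-K_0\sum_{j\in J_P}\delta_j,\qquad x_j-\underline x_j,\qquad\overline x_j-x_j-K_0\delta_j\quad(j\in J_P).\tag{8}$$

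A channel $j\in J$ is *regular on $[0,t]$ with value $x$* if it coincides there with a switch of value $x\in I_j$. The corresponding switching time lies in $(0,1)$ for $j=P,E$, and in $(j,j+1)$ otherwise. We use this notion only when $t$ is at least the right endpoint of that interval, so the value is unique.

**Theorem 2.** *Let $a\in[0,1]^d$ and $x\in I$. In this auxiliary game the players have step-by-step strategies $\alpha_x$ and $\beta_x$, whose controls vanish on $[0,-\ln x]$, with the following properties.*

*(a) If the pursuer loses while using $\alpha_x$, then channel $E$ is regular on $[0,1]$ with a value $x'$ such that $(a,x,x')\in S$.*

*(b) If the evader loses while using $\beta_x$, then channel $P$ is regular on $[0,1]$ with a value $x'$ such that $(a,x',x)\notin S$.*

*Proof.* Consider a partial tuple $(a,x_P,x_E,x_1,\dots,x_j)$, $0\le j\le N$, with entries in the respective intervals. Call it *true* if the rest of formula (6), beginning with $Q_{j+1}$, holds. Otherwise call it *false*.

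On the channels in $J$ the two strategies are defined in the same way. The player uses the switch of value $x$ in his channel $P$ or $E$. If he owns channel $j\in\{1,\dots,N\}$, then at time $j$ he selects a value in $I_j$ and uses the switch of that value. Suppose that all preceding channels are regular on $[0,j]$. If their values form a false tuple, the pursuer selects a value that keeps it false. If they form a true tuple, the evader selects a value that keeps it true. Such values exist by the meaning of the quantifiers. In all other situations the player selects the midpoint of $I_j$.

A false tuple stays false after any regular move of the evader, and a true tuple stays true after any regular move of the pursuer. Thus, as long as the channels are regular, $\alpha_x$ preserves falsity and $\beta_x$ preserves truth.

(a) Suppose the pursuer loses. Then $s\ge s(T)>0$. His controls are switches with values in the intervals $I_j$. So $\delta_j=0$ for $j\in J_P$, and the last two families in (8) are positive. Hence $sg\le0$, and every term of $g$ vanishes.

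It follows that all channels of the evader are switches, that $\prod_{j>N}x_j=s>0$, that $x_j\in D_{m_j}$ for $j>N$, and that $G=0$. The complete tuple therefore belongs to $Z$. By Lemma 2(i), all channels in $J$ are regular. Since $\alpha_x$ preserves falsity, the initial tuple was true, that is, $(a,x,x_E)\in S$.

(b) It remains to define $c_*$ and the channels $j>N$. They are zero until time $T-1$. At that time the evader chooses values in $(0,e^{-T}]$ for the channels $j>N$ and uses the corresponding switches. He also chooses $\hat s\in(0,e^{-T}]$. He takes $c_*$ constant on $[T-1,T]$ and zero elsewhere, so that $s(T)=s=\hat s$. This is admissible because $\int_{T-1}^Te^{-r}dr\ge e^{-T}$. Any choice not specified below is $e^{-T}$.

The first condition in (3) thus fails. We must make one of the polynomials (8) nonpositive.

We need one estimate. Suppose $c_j$ coincides on $[0,T-1]$ with a switch of value $\hat x_j\ge e^{-(T-2)}$. Then
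$$0\le\hat x_j-x_j=\int_{T-1}^\infty\big(1-c_j(r)\big)e^{-r}dr\le e^T\delta_j.\tag{9}$$
The last inequality follows by restricting (7) to $T-2<r<T-1<r'$.

At time $T-1$ the evader knows which of the following three cases holds.

*Case 1: some channel $j\in J_P$ coincides with no switch on $[0,T-1]$.* The part $\hat\delta$ of (7) with $r'<T-1$ is positive and already known. Take $\hat s=\min\{e^{-T},\hat\delta\}$. Whatever happens later, $sg\le L_0\hat\delta\le K_0\delta_j$. So the second polynomial in (8) is nonpositive.

In the other two cases, each channel $j\in J_P$ coincides on $[0,T-1]$ with a switch of a unique value $\hat x_j\in[e^{-(T-1)},1]$. For every continuation, $x_j\le\hat x_j$.

*Case 2: $\hat x_j\notin I_j$ for some $j\in J_P$.* If $\hat x_j\le\underline x_j$, then $x_j-\underline x_j\le0$. Otherwise $\hat x_j\ge\overline x_j\ge e^{-(T-2)}$, and (9) gives $\overline x_j-x_j-K_0\delta_j\le0$.

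*Case 3: $\hat x_j\in I_j$ for all $j\in J_P$.* We may assume $(a,\hat x_P,x)\in S$, since otherwise the conclusion of (b) holds. All channels in $J$ are regular on $[0,T-1]$, and $\beta_x$ preserves truth. So their values form a tuple in $Z$. By Lemma 2(iii), the evader can take for the channels $j>N$ a certificate with entries at most $e^{-T}$. He takes their product as $\hat s$.

The polynomial $g$ depends on the pursuer's channels only through the $x_j$, $j\in J_P$. It vanishes when these are replaced by the $\hat x_j$. By (9),
$$sg\le g\le L_0\max_{j\in J_P}(\hat x_j-x_j)\le K_0\sum_{j\in J_P}\delta_j.$$
The second polynomial in (8) is again nonpositive.

Every decision of either player is made at an integer time, uses only the past, and affects only the future. Both strategies are therefore step-by-step. $\square$

**The linear pursuit game on an infinite interval.**

**Theorem 3.** *Let the cube $[0,1]^d$ be partitioned into definable, possibly empty, sets $X_P,X_E,X_0$. From their defining formulas one can compute a rational linear game (1) and a rational vector $z^*$ such that the following holds at the initial states $z_0=(a,z^*)$, $a\in[0,1]^d$.*

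1. *For every $a$ and every bounded time interval, some constant control of the evader prevents capture on that interval, whatever the pursuer does.*
2. *If $a\in X_P$, the pursuer has a step-by-step winning strategy, and the evader has no winning strategy.*
3. *If $a\in X_E$, the evader has a step-by-step winning strategy, and the pursuer has no winning strategy.*
4. *If $a\in X_0$, neither player has a winning strategy. Moreover, each player has a sequence of step-by-step strategies such that every strategy of the opponent loses to all but finitely many of them.*

*Proof.* Let $S$ consist of the triples $(a,x_P,x_E)\in[0,1]^d\times I^2$ for which
$$a\in X_E,\qquad\text{or}\qquad a\in X_0\ \text{ and }\ \frac1{1-\max\{x_P,x_E\}}\in\mathbb Z.$$
This set is definable. Construct its game of switching times and apply Theorem 1. After reordering coordinates, the initial state has the form $(a,z^*)$.

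Transfer the strategies of Theorem 2 to the linear game by
$$\tilde\alpha_x(v)=\big(\alpha_x(v),\gamma(\alpha_x(v),v)\big),\qquad\tilde\beta_x(u,w)=\beta_x(u).$$
These strategies are step-by-step, and their controls vanish on $[0,-\ln x]$. By Theorem 1(b), $\tilde\alpha_x$ wins whenever $\alpha_x$ does. By Theorem 1(a), $\tilde\beta_x$ wins whenever $\beta_x$ does. Hence both assertions of Theorem 2 remain true in the linear game.

To prove assertion 1, take $c_*\equiv\varepsilon\in(0,1)$ and let the evader's other controls be zero. Then $s(T)>0$ and $s(\infty)=\varepsilon$. Since $s$ is one of the polynomials (8), capture at time $t$ requires $\varepsilon\ge e^{-2t}$ by Theorem 1(a). So there is no capture before time $\frac12\ln(1/\varepsilon)$.

If $a\in X_P$, no triple beginning with $a$ belongs to $S$, so every $\tilde\alpha_x$ is winning. If $a\in X_E$, all such triples belong to $S$, so every $\tilde\beta_x$ is winning. In both cases Lemma 1 shows that the opponent has no winning strategy. This proves assertions 2 and 3.

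Let $a\in X_0$. For integers $n\ge3$, put
$$\beta^n=\tilde\beta_{1-1/n},\qquad\alpha^n=\tilde\alpha_{1-1/(n+1/2)}.$$
Let $\alpha$ be any strategy of the pursuer. Let $c$ be channel $P$ of its response to the zero control, and put
$$\tau_\alpha=\sup\{t\ge0\mid c=0\text{ on }[0,t]\}\in[0,\infty].$$
Consider the play of $\alpha$ against $\beta^n$, and write $x=1-1/n$. The evader's control vanishes on $[0,-\ln x]$. By nonanticipation, $c_P=c$ on this interval.

Suppose the pursuer wins this play. By Theorem 2(b), channel $P$ is regular on $[0,1]$ with a value $x'\in I$ such that $1/(1-\max\{x',x\})$ is not an integer. Since $1/(1-x)=n$, we must have $x'>x$. The switching time $-\ln x'$ thus lies strictly between $0$ and $-\ln x$, where $c_P=c$. It therefore equals $\tau_\alpha$, and
$$0<\tau_\alpha<-\ln(1-1/n).$$
The number $\tau_\alpha$ does not depend on $n$, so this can hold for only finitely many $n$.

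Now let $\beta$ be any strategy of the evader, and define $\tau_\beta$ in the same way from channel $E$ of $\beta(0)$. Suppose $\beta$ wins against $\alpha^n$, and write $x=1-1/(n+1/2)$. By Theorem 2(a), channel $E$ is regular on $[0,1]$ with a value $x'$ such that $1/(1-\max\{x,x'\})$ is an integer. Since $1/(1-x)$ is not an integer, $x'>x$. As before, $0<\tau_\beta<-\ln x$, which holds for only finitely many $n$. This proves assertion 4. $\square$

**Example 1.** For $X_P=[0,1]$ we obtain a linear game in which the pursuer guarantees capture but cannot guarantee any bound on its time. In the terminology of [8], the value is infinite but not exact. For $X_E=[0,1]$ it is infinite and exact.

**Corollary 1.** *There is a rational linear game with a rational initial state at which the alternative fails.*

It suffices to take $X_0=[0,1]$ and $a=0$.

Randomization does not repair this game. Suppose the pursuer draws $\alpha$ from a probability space on which the events "$\alpha$ wins against $\beta^n$" are measurable. Each outcome belongs to only finitely many of these events, so their probabilities tend to zero. The same applies to the evader. Thus neither player can guarantee a positive probability of winning.

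**Corollary 2.** *From a sentence of second-order arithmetic one can compute a rational linear game and a rational initial state such that only the pursuer has a winning strategy if the sentence is true, and only the evader has one if it is false. In particular, no algorithm decides from rational data whether the pursuer has a winning strategy, or whether the evader has one.*

Coding sets of integers by the digits of reals translates the sentence into a sentence $\Psi$ about $(\mathbb R,+,\cdot,<,\mathbb Z)$. Apply Theorem 3 with $X_P=\{a\in[0,1]\mid\Psi\}$, $X_E=[0,1]\setminus X_P$ and $a=0$.

**Example 2.** The statement "every set of integers is constructible" is expressible in second-order arithmetic. It is independent of ZFC if ZFC is consistent [17]. Under that assumption, Corollary 2 gives a specific rational game and initial state for which ZFC proves that exactly one player wins but does not decide which.

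**Corollary 3.** *For every projective set $X\subset[0,1]^d$ there are a rational linear game and a real vector $z^*$ such that, for $a\in[0,1]^d$, the pursuer has a winning strategy at $(a,z^*)$ exactly when $a\in X$. In particular, the pursuer's winning set in a rational linear game need not be Borel.*

The set $X$ is definable with finitely many real parameters, which may be taken in $(0,1)$. Treat them as additional coordinates of the cube, apply Theorem 3 with $X_0=\varnothing$, and then fix their values.

**Remark 1.** The results do not depend on the target having empty interior. Given a rational capture radius $\varepsilon>0$, add a constant coordinate and replace (4) by $Hz=h-\varepsilon\mathbf 1-p-q$. The condition $|Hz|\le\varepsilon$ implies $h\ge0$ and follows from $h=p+q$. These are the only properties of the target used above. So Theorem 3 and its corollaries also hold for the closed targets $\{z\mid|Hz|\le\varepsilon\}$. The openness of the target in [6] therefore cannot be dropped, even for linear systems.

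**Remark 2.** The construction uses exact initial values of the coordinates collected in $z^*$. We do not know whether the alternative in a linear game can fail on a set of initial states of positive measure.

Finally, the failure extends to the positional strategies of [4], for which winning means success on all locally uniform limits of Euler polygons. A positional strategy of either player, applied on the partition with step $1/n$, defines a nonanticipative map $\alpha_n$. For each control $v$ of the opponent, let $\alpha(v)$ be the weak-* limit of $\alpha_n(v)$ along one fixed free ultrafilter; this device is also mentioned in [9]. The map $\alpha$ is nonanticipative. Since (1) is linear, each of its trajectories is a locally uniform limit of a subsequence of the Euler polygons. A winning positional strategy would thus give a winning nonanticipative one. Hence, at the initial state of Corollary 1, neither player has a winning positional strategy.

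**References**

1. L. S. Pontryagin, Linear differential games of pursuit, *Mat. Sb.* 112(154) (1980), 307–330.
2. L. S. Pontryagin, E. F. Mishchenko, The problem of evasion in linear differential games, *Differ. Uravn.* 7 (1971), 436–445.
3. A. A. Chikrii, *Conflict-Controlled Processes*, Kluwer, Dordrecht, 1997.
4. N. N. Krasovskii, A. I. Subbotin, *Positional Differential Games*, Nauka, Moscow, 1974.
5. A. G. Chentsov, On an alternative in a class of quasistrategies for a differential approach-evasion game, *Differ. Uravn.* 16 (1980), 1801–1808.
6. P. Cardaliaguet, A differential game with two players and one target, *SIAM J. Control Optim.* 34 (1996), 1441–1460.
7. A. Azamov, On an alternative for pursuit-evasion games in an infinite time interval, *J. Appl. Math. Mech.* 50 (1986).
8. D. V. Khlopin, On extension for infinite horizon game of pursuit-evasion, *Vestnik Udmurtskogo Universiteta. Matematika*, 2011, no. 1.
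9. B. Bollobás, I. Leader, M. Walters, Lion and man – can both win?, *Israel J. Math.* 189 (2012), 267–286.
10. G. Ibragimov, B. Khoussainov, A. Pauly, Computability aspects of differential games in Euclidian spaces, arXiv:1903.00688.
11. N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, J. Worrell, On the decidability of reachability in linear time-invariant systems, arXiv:1802.06575.
12. S. Le Roux, A. Pauly, J.-F. Raskin, Minkowski games, arXiv:1609.07048.
13. M. Dantam, A. Pouly, On the decidability of reachability in continuous time linear time-invariant systems, arXiv:2006.09132.
14. P. Hieronymi, Defining the set of integers in expansions of the real field by a closed discrete set, *Proc. Amer. Math. Soc.* 138 (2010), 2163–2168; arXiv:0906.4972.
15. R. J. Elliott, N. J. Kalton, The existence of value in differential games, *Mem. Amer. Math. Soc.* 126 (1972).
16. A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.
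17. T. Jech, *Set Theory*, 3rd ed., Springer, Berlin, 2003.

*Mathematics Subject Classification:* 49N70, 49N75, 91A24, 03D35, 03E15.
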